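# Size of the set of limit points of minimization methods with the complexity of cubic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** Martínez and Raydan proved that their cubic-regularization method reaches a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations and that, if it is never stopped, all its limit points are second-order stationary. We determine how small the set of limit points can be made by any method with this complexity, for functions on $\mathbb R^n$, $n\ge6$, with Lipschitz Hessians and bounded level sets. For every deterministic method there is a function on which the limit points fill all but an arbitrarily small fraction of the volume of the unit ball. For every randomized method there is a function on which they almost surely form a set of Hausdorff dimension at least $n-9/2$. This value is exact: it is attained by restarting the method of Martínez and Raydan at random. For complexity $O(\varepsilon^{-a})$ with $3/2\le a<(n-1)/3$, the deterministic result is the same and the exact randomized dimension is $n-3a$.

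**Keywords** Smooth unconstrained minimization · Cubic regularization · Lower bounds · Limit points · Hausdorff dimension

## 1 Introduction

This paper concerns the long-run behavior of methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a Lipschitz-continuous Hessian and bounded level sets.

Cubic regularization of Newton's method finds a point with $\|\nabla f(x)\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations [2,8,16]. Martínez and Raydan [13] obtained this bound for a regularized version of their variable-norm trust-region method [12]. A distinctive feature of [13] is that the algorithm has no stopping test, and its complexity theorems count the unsatisfactory iterates of an infinite sequence. The asymptotic theory then follows from the complexity theory: the gradients tend to zero and every limit point is second-order stationary [13, Corollaries 2.1 and 2.2]. These results say what the limit points are like, but not how many there are. We ask how far they can be improved in this respect, by any method, if the complexity bound is kept.

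For analytic functions, bounded sequences that satisfy suitable descent conditions have a single limit point [1]. For smooth functions, examples of nonconvergence go back to Curry [9]; see [1,3,4] for later ones. Each example concerns a particular method or family of descent methods, and leaves open that another method behaves better. Lower complexity bounds have the opposite limitation. The exponent $3/2$ is sharp for cubic regularization [7], and for all methods if the dimension may grow as $\varepsilon$ decreases [6]. The complexity in fixed dimension has been studied in [5,11,19] and, recently, in [17,20,21]. The lower bounds in these works use one function for each tolerance and give no information on limit points. We know of no published bound on the volume or dimension of the set of limit points that applies to all methods.

We will prove the following for methods with complexity $O(\varepsilon^{-a})$, where $3/2\le a<(n-1)/3$.

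- Every deterministic method has, on some function, a set of limit points that occupies almost all the volume of the unit ball (Theorem 3.1).
- Every randomized method has, on some function and almost surely, a set of limit points of Hausdorff dimension at least $n-3a$ (Theorem 3.2).
- A randomized restart of the method of [13] has this complexity, and on every function its limit points almost surely form a set of dimension at most $n-3a$ (Theorems 4.1 and 4.2).

The complexity of [13] is the case $a=3/2$, which is covered for $n\ge6$. The lower bounds allow the constant in $O(\varepsilon^{-a})$ to depend arbitrarily on $f$, and all stationary points of the hard functions are global minimizers.

The number $n-3a$ has a simple interpretation. One evaluation of $f$, its gradient and its Hessian determines $f$ up to $O(\varepsilon)$ on a ball of radius $\varepsilon^{1/3}$. So $\varepsilon^{-a}$ evaluations can scan a set of dimension $3a$, and a random set of that dimension can meet any given set of dimension larger than $n-3a$. The main task is to show that a method which cannot find the minimizers by scanning can be forced to approach every one of them.

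Several ingredients are classical. Modifying a function where a method has not looked is the resisting-oracle technique [15], and hidden descent paths appear in [5,19]. Combining perturbations at widely separated scales into one hard input is standard in the asymptotic setting of information-based complexity [18]. Detecting large sets by means of random fractals is due to Hawkes [10]; see [14, Chapter 9].

The paper proceeds as follows. Section 2 defines the methods under consideration and builds the hard functions. Section 3 proves the two lower bounds. Section 4 presents and analyzes the restarted method. Section 5 contains final remarks.

## 2 Model of computation and hard functions

Let $\mathcal F$ be the class of functions $f:\mathbb R^n\to\mathbb R$ with Lipschitz-continuous Hessian and bounded level sets. We write $f^*$ for the minimum of $f$, $\|\cdot\|$ for the Euclidean norm, $\lambda_1$ for the lowest eigenvalue, and $\dim$ for Hausdorff dimension. The closed ball with center $c$ and radius $s$ is $B(c,s)$, and $B=B(0,1)$, $2B=B(0,2)$.

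A *method* evaluates $(f,\nabla f,\nabla^2f)$ at points $z^1,z^2,\dots$ and, after $k\ge0$ evaluations, names an iterate $x^k$. The points $x^k$ and $z^{k+1}$ are measurable functions of a random seed and of the first $k$ answers, defined for all sequences of answers. The method is *deterministic* if it ignores the seed. We denote by $\mathcal L$ the set of limit points of $\{x^k\}$ and define

$$T(\varepsilon)=\inf\{k:\|\nabla f(x^k)\|\le\varepsilon\}.$$

The method *has exponent $a$* if for every $f\in\mathcal F$ there is $C_f$ such that

$$\mathbb E\,T(\varepsilon)\le C_f\,\varepsilon^{-a}\quad\text{for all }\varepsilon\in(0,1]. \tag{2}$$

Iterates may be repeated, need not decrease $f$, and need not be evaluation points. In particular, a method may explore freely without adding points to $\mathcal L$.

By *Algorithm MR* we mean Algorithm 2.1 of [13], with the subproblems solved globally in an eigenbasis of the Hessian, zero as the first regularization parameter tried at each iteration, and any deterministic rule for the remaining choices. We will use the following consequence of condition (5), Lemma 2.1 and Theorems 2.1 and 2.2 of [13]. It shows, in particular, that Algorithm MR has exponent $3/2$.

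**Proposition 2.1** ([13]) *Let $\{y^k\}$ be generated by Algorithm MR for $f\in\mathcal F$, and let $D=f(y^0)-f^*$. There is a constant $C$, depending only on $n$, the Lipschitz constant of $\nabla^2f$ and the algorithmic parameters, with the following properties. Each iteration uses at most $C$ evaluations, and*

$$\|y^{k+1}-y^k\|^3\le C\,[f(y^k)-f(y^{k+1})].$$

*For $\varepsilon\in(0,1]$, at most $CD\varepsilon^{-3/2}$ of the iterates $y=y^k$, $k\ge1$, fail to satisfy*

$$\|\nabla f(y)\|\le\varepsilon\quad\text{and}\quad\lambda_1(\nabla^2f(y))\ge-\sqrt\varepsilon. \tag{3}$$

We turn to the hard functions. They are obtained by repeatedly carving the flat bottom of a bowl. Each carving makes the bottom slope toward a small ball, except on a thin cone. The cone contains the next flat bottom, and a chain of nested balls delays its discovery.

"Smooth" will mean $C^\infty$, and $\|F\|_{C^3}$ is the largest supremum norm of $F$ and its derivatives of orders up to three. A smooth function is a *bowl* if, on $2B$, it depends only on $\|y\|$, is constant on $B$, and has positive radial derivative for $1<\|y\|\le2$. For each $t\in(0,1]$ we fix a smooth function $\psi_t$ that equals $0$ on $[0,t]$, has positive derivative on $(t,2)$, and equals $1$ on $[2,\infty)$.

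A diffeomorphism of $\mathbb R^n$ is *supported in* an open set if it is the identity outside a compact subset of that set. Any point of an open ball can be sent to any other by a diffeomorphism supported in the ball, namely the time-one flow of a constant vector field multiplied by a cutoff.

One carving has parameters $\delta\in(0,1/4)$, $r\in(0,1)$ and positive integers $N,M$. It involves two finite choices.

*The chain.* Fix $e_1,\dots,e_M\in B(0,1/2)$ and $\nu\in(0,1/4)$ such that the balls $B(e_l,\nu)$ are disjoint. For a word $\omega\in\{1,\dots,M\}^N$ define

$$s_i=\nu^i\delta/2,\qquad c_0=0,\qquad c_i=c_{i-1}+s_{i-1}e_{\omega_i},\qquad B_i=B(c_i,s_i).$$

Given $\omega_1,\dots,\omega_{i-1}$, the $M$ possible balls $B_i$ are disjoint and lie in the interior of $B_{i-1}$. We put $c=c_N$ and $u(y)=(y-c)/\|y-c\|$ for $y\ne c$.

*The cone.* Fix a maximal $r$-separated subset of the unit sphere. Partition the sphere into *cells* by assigning each point to a nearest point of this subset, breaking ties by a fixed order. Each cell has diameter at most $2r$. By comparison of volumes, at most $9^n$ cells are within distance $3r$ of a given point. For a set $S$ of cells, let $V$ be the closure of their union, and define the closed sets

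$$A=\{c\}\cup\{y\ne c:\ \|y\|\le1-2\delta,\ u(y)\in V\},$$

$$H=B_N\cup\{y\ne c:\ \operatorname{dist}(u(y),V)\le3r\}.$$

The next lemma produces a new flat bottom that contains $A$ and lies in $H$.

**Lemma 2.1** *There is $\Gamma_\delta>0$, depending only on $n$ and $\delta$, with the following property. Given $r,N,M$, one can assign to every choice $(\omega,S)$ a smooth function $F$ and a diffeomorphism $\Xi$ of $\mathbb R^n$ such that:*

*(a) $F$ vanishes outside $2B$, $\|F\|_{C^3}\le\Gamma_\delta$, and $F(y)$ is a nondecreasing function of $\|y\|$ for $\|y\|\ge1$.*

*(b) $A\subseteq\Xi(B)$ and $\Xi(2B)\subseteq H\cap B$.*

*(c) $F\circ\Xi$ is a bowl, and $F$ has no stationary point in $B\setminus\Xi(B)$.*

*(d) If $y\notin H$ and $2\delta\le\|y\|\le3/2$, the radial derivative of $F$ at $y$ is at least $r^3/\Gamma_\delta$.*

*(e) For $1\le i\le N$, $F$ coincides outside $H\cup B_i$ with a smooth function $F^{(i)}$ on $\mathbb R^n$ that depends on $(\omega,S)$ only through $\omega_1,\dots,\omega_i$.*

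*Proof* The function $F$ will be a sum of two terms. Mollify the indicator of the $2r$-neighborhood of $V$ at scale $r$. This gives a smooth $v:\mathbb R^n\to[0,1]$ that equals $1$ within distance $r$ of $V$, equals $0$ beyond distance $3r$, and has derivatives of order $i\le3$ bounded by a constant times $r^{-i}$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,1-\delta]$ and $\chi=0$ on $[1,\infty)$. Define

$$P(y)=\psi_\delta(\|y\|)\,\big[1-\chi(\|y\|)\,v(u(y))\big]-1,$$

with $P(c)=-1$. Since $\|y-c\|\ge\delta/2$ whenever $\|y\|\ge\delta$, the function $P$ is smooth, and $\|r^3P\|_{C^3}$ is bounded in terms of $n$ and $\delta$. The open set

$$W=\operatorname{int}B_N\cup\{y\ne c:\ \|y\|<1-\delta,\ \operatorname{dist}(u(y),V)<r\}$$

satisfies $A\subseteq W\subseteq H\cap B$. On $B(0,\delta)\cup W$, the function $P$ takes its minimum value $-1$.

For the second term, choose diffeomorphisms $\Phi_i$ supported in $\operatorname{int}B_{i-1}$, depending only on $\omega_1,\dots,\omega_i$, with $\Phi_i(c_i)=c_{i-1}$. Put $\Phi^{(i)}=\Phi_1\circ\dots\circ\Phi_i$, so that $\Phi^{(N)}(c)=0$. There are finitely many words, so there is $\sigma\in(0,\delta)$, independent of $\omega$, such that

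$$(\Phi^{(N)})^{-1}(B(0,2\sigma))\subseteq\operatorname{int}B_N. \tag{4}$$

Let $\zeta$ be smooth, compactly supported in $W$, and equal to $1$ on $A$. Let $\Psi$ be the time-$t$ flow of the vector field $\zeta(y)(c-y)$. The set $A$ is star-shaped about $c$, so $\Psi(y)=c+e^{-t}(y-c)$ on $A$. We take $t$ so large that $\Phi=\Phi^{(N)}\circ\Psi$ maps $A$ into $B(0,\sigma)$, and define

$$\Xi(y)=\Phi^{-1}(\sigma y),\qquad G(y)=\psi_\sigma(\|\Phi(y)\|)-1,\qquad F=r^3P+\eta G.$$

Here $\eta>0$ is independent of $(\omega,S)$ and satisfies $\eta\|G\|_{C^3}\le1$ for each of the finitely many choices.

The map $\Phi$ is supported in $\operatorname{int}B(0,\delta)\cup W$, which gives (a). Part (b) follows from the choice of $t$, from (4), and from $\Psi(W)=W$.

Since $P$ is constant on $W\supseteq\Xi(2B)$, we have $F(\Xi(y))=\text{const}+\eta\psi_\sigma(\sigma\|y\|)$ on $2B$. So $F\circ\Xi$ is a bowl. Now let $y\in B\setminus\Xi(B)$, so that $\sigma<\|\Phi(y)\|\le1$. If $y\in B(0,\delta)\cup W$, then $\nabla P(y)=0$ and $\nabla G(y)\ne0$. Otherwise $\Phi$ is the identity near $y$. In the direction $y-c$, the function $u$ is constant and the norm has positive derivative, because $\|c\|<\|y\|$. Hence the derivative of $P$ in this direction is nonnegative and that of $G$ is positive. This proves (c).

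Near a point as in (d) we have $F=\text{const}+r^3\psi_\delta(\|\cdot\|)+\eta\psi_\sigma(\|\cdot\|)$. This proves (d), after enlarging $\Gamma_\delta$ if necessary.

Finally, outside $H\cup B_i$ we have $v\circ u=0$, and $\Psi,\Phi_{i+1},\dots,\Phi_N$ are the identity. Therefore (e) holds with

$$F^{(i)}(y)=r^3\big[\psi_\delta(\|y\|)-1\big]+\eta\big[\psi_\sigma(\|\Phi^{(i)}(y)\|)-1\big].\qquad\square$$

We now iterate the lemma, directing the slope to a new place at each stage. Let $D_1,D_2,\dots$ list the open balls with rational centers and radii, each one infinitely often.

**Construction 2.1** Let $f_0(x)=\|x\|^2\psi_1(\|x\|)$, let $\Lambda_0$ be the identity, and let $K_0=B$. Stage $j=1,2,\dots$ consists of the following steps.

**Step 1:** If $D_j$ meets $K_{j-1}$, choose a diffeomorphism $\Upsilon$ supported in $\operatorname{int}B$ such that $\Theta_j=\Lambda_{j-1}\circ\Upsilon$ sends $0$ into $D_j$. Then choose $\delta_j\in(0,1/4)$ with $\Theta_j(B(0,2\delta_j))\subseteq D_j$. If $D_j$ misses $K_{j-1}$, take $\Theta_j=\Lambda_{j-1}$ and any $\delta_j\in(0,1/4)$.

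**Step 2:** Choose $\beta_j>0$ such that $\|\beta_jF\circ\Theta_j^{-1}\|_{C^3}\le2^{-j}$ for every smooth $F$ that vanishes outside $2B$ and has $\|F\|_{C^3}\le\Gamma_{\delta_j}$.

**Step 3:** Choose $r_j\in(0,2^{-j}]$ and positive integers $N_j,M_j$.

**Step 4:** Make a choice $(\omega,S)$ for the parameters $\delta_j,r_j,N_j,M_j$. Let $A_j,H_j,F_j,\Xi_j$ be the corresponding objects, and set

$$f_j=f_{j-1}+\beta_jF_j\circ\Theta_j^{-1},\qquad\Lambda_j=\Theta_j\circ\Xi_j,\qquad K_j=\Lambda_j(B).$$

The result is $f=\lim f_j$, together with $K=\bigcap_jK_j$.

Step 1 is possible because $K_{j-1}$ is the closure of its interior. We have $\Theta_j(B)=K_{j-1}$ and $\Theta_j(2B)=\Lambda_{j-1}(2B)$. By Lemma 2.1(b),

$$\Theta_j(A_j)\subseteq K_j\subseteq\Lambda_j(2B)\subseteq\Theta_j(H_j)\cap K_{j-1}. \tag{5}$$

The following lemma shows that no unwanted stationary points are created.

**Lemma 2.2** *The function $f$ belongs to $\mathcal F$, equals $\|x\|^2$ outside $2B$, and satisfies $\|f-f_0\|_{C^3}\le1$. It coincides with $f_j$ outside $\Lambda_j(2B)$. The compact connected set $K$ is both its set of stationary points and its set of global minimizers.*

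*Proof* The term added at stage $j$ has $C^3$ norm at most $2^{-j}$ and vanishes outside $\Lambda_{j-1}(2B)$. By (5) these sets decrease. This proves the first two sentences.

We claim that $f_j\circ\Lambda_j$ is a bowl and that $f_j$ has no stationary point outside $K_j$. This holds for $j=0$. Assume it for $j-1$. Then $f_{j-1}\circ\Theta_j$ is also a bowl, and

$$f_j\circ\Theta_j=f_{j-1}\circ\Theta_j+\beta_jF_j. \tag{6}$$

For $\|y\|>2$ the last term vanishes. For $1<\|y\|\le2$ the radial derivative of (6) is positive, by Lemma 2.1(a). On $B$ the first term is constant and has zero gradient, so Lemma 2.1(b) and (c) complete the induction.

If $x\notin K$, then by (5) $x\notin\Lambda_j(2B)$ for some $j$, and $\nabla f(x)=\nabla f_j(x)\ne0$. Thus the minimum of $f$ is attained in $K$. Every $f_j$ is constant on $K$, hence so is $f$, and all points of $K$ are minimizers. Finally, $K$ is a decreasing intersection of compact connected sets. $\square$

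Next we show that, outside the cone of stage $j$, small gradients occur only near the place selected at Step 1.

**Lemma 2.3** *There is $\kappa_j\in(0,1]$, determined before Step 3 of stage $j$, such that*

$$\|\nabla f(x)\|>\kappa_jr_j^3\quad\text{for all }x\notin\Theta_j\big(H_j\cup B(0,2\delta_j)\big).$$

*Proof* By (5) and Lemma 2.2, $f=f_j$ near such a point $x$. Put $y=\Theta_j^{-1}(x)$.

If $\|y\|\le3/2$, the radial derivative of (6) at $y$ is at least $\beta_jr_j^3/\Gamma_{\delta_j}$, by Lemma 2.1(d). If $3/2\le\|y\|\le2$, it is at least the radial derivative of $f_{j-1}\circ\Theta_j$, which has a positive minimum on this annulus. The Jacobian of $\Theta_j$ is bounded on $2B$, so both cases give a bound of the required form.

If $\|y\|>2$, then $\nabla f(x)=\nabla f_{j-1}(x)$. This gradient does not vanish on the closed set $\Theta_j(\{\|y\|\ge2\})$ and equals $2x$ for large $x$. It is therefore bounded away from zero on that set. $\square$

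## 3 Lower bounds on the set of limit points

Throughout this section we assume that $0<a<(n-1)/3$. At Step 3 we always take

$$\varepsilon_j=\kappa_jr_j^3,\qquad N_j=\lceil2^j\varepsilon_j^{-a}\rceil,\qquad M_j=2^{j+1}N_j. \tag{7}$$

We remain free to make $\delta_j$ small once $\Theta_j$ is known, and to make $r_j$ small once $\kappa_j$ is known.

We call the choices $(\omega,S)$ made before stage $j$ its *history*. There are finitely many histories at each stage. Hence we can, and do, use the same numbers $\delta_j,\beta_j,\kappa_j,r_j$ for all of them. The symbol $C_j$ will denote constants that are determined before Step 3 of stage $j$, and so do not depend on $r_j$. For example, $N_j\le C_jr_j^{-3a}$.

Fix a method, its seed, and the history of stage $j$. For a word $\omega$, consider the *simulated run* in which the $i$-th evaluation, $1\le i\le N_j$, is answered using the function

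$$f_{j-1}+\beta_jF_j^{(i)}\circ\Theta_j^{-1}. \tag{8}$$

Let $\tilde x^{i-1}$ and $\tilde z^i$ be the iterate and the evaluation point produced after $i-1$ answers, and let

$$Y_i=\Theta_j^{-1}(\{\tilde x^{i-1},\tilde z^i\}).$$

The set $Y_i$ depends only on $\omega_1,\dots,\omega_{i-1}$. In particular, it does not depend on $S$. We say that stage $j$ is *concealed* if, for $1\le i\le N_j$,

$$Y_i\cap B_i=\emptyset\qquad\text{and}\qquad\operatorname{dist}(u(y),V)>3r_j\ \text{ for all }y\in Y_i. \tag{9}$$

The following lemma is common to both lower bounds.

**Lemma 3.1** *Assume that, for all large $j$, stage $j$ is concealed and the run of the method on $f$ satisfies $T(\varepsilon_j)<N_j$. Then $K\subseteq\mathcal L$.*

*Proof* Let stage $j$ be concealed. Since $B_{N_j}\subseteq B_i$, condition (9) implies that $Y_i$ misses the closed set $H_j\cup B_i$. By (5) and Lemmas 2.1(e) and 2.2, $f$ coincides with (8) near $\tilde z^i$. By induction on $i$, the simulated run agrees with the true run on $f$. Consequently,

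$$x^k\notin\Theta_j(H_j)\quad\text{for }0\le k<N_j. \tag{10}$$

Let $D$ be a rational ball that meets $K$. There are infinitely many $j$ with $D_j=D$. For each large such $j$, put $k_j=T(\varepsilon_j)$. By (10), Lemma 2.3 and Step 1,

$$x^{k_j}\in\Theta_j(B(0,2\delta_j))\subseteq D.$$

By (5) and (10), $x^{k_j}\notin K$, so $0<\|\nabla f(x^{k_j})\|\le\varepsilon_j$. Since $\varepsilon_j\to0$, the indices $k_j$ take infinitely many values. Thus every neighborhood of a point of $K$ contains $x^k$ for infinitely many $k$. $\square$

Against a deterministic method we may keep every cell that the method does not approach. Almost no volume is then lost.

**Theorem 3.1** *Let $0<a<(n-1)/3$ and $\vartheta\in(0,1)$. For every deterministic method with exponent $a$ there is $f\in\mathcal F$, all of whose stationary points are global minimizers, such that*

$$\operatorname{vol}(\mathcal L\cap B)\ge(1-\vartheta)\operatorname{vol}(B).$$

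*Proof* At stage $j$, choose $\omega_1,\dots,\omega_{N_j}$ in turn so that $Y_i\cap B_i=\emptyset$. This is possible because $Y_i$ has at most two points and there are $M_j\ge3$ disjoint candidates for $B_i$.

The points of $\bigcup_iY_i$ now determine at most $2N_j$ directions $u(y)$. Let $S$ consist of the cells whose distance to each of these directions exceeds $3r_j$. Then every stage is concealed. By (2) and (7), $T(\varepsilon_j)<N_j$ as soon as $2^j>C_f$. Lemma 3.1 gives $K\subseteq\mathcal L$.

If $y\in B(0,1-2\delta_j)\setminus A_j$, then $u(y)$ lies in a cell outside $S$, and hence within $5r_j$ of one of the above directions. Since $\|y-c\|\le2$, the point $y$ is within $10r_j$ of one of $2N_j$ lines through $c$. By (5),

$$\operatorname{vol}(K_{j-1}\setminus K_j)\le\operatorname{vol}\Theta_j(B\setminus A_j)\le C\,(\delta_j+N_jr_j^{n-1}),$$

where $C$ depends only on $n$ and $\Theta_j$. Moreover, $N_jr_j^{n-1}\le C_jr_j^{n-1-3a}$, and this exponent is positive. Taking first $\delta_j$ and then $r_j$ small enough, we make the loss at most $2^{-j}\vartheta\operatorname{vol}(B)$. Summation over $j$ gives $\operatorname{vol}(K)\ge(1-\vartheta)\operatorname{vol}(B)$. $\square$

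**Corollary 3.1** *Let $n\ge6$ and $\vartheta\in(0,1)$. For any initial point and parameters of Algorithm MR, there is $f\in\mathcal F$ on which its limit points form a connected subset of $B$ of volume at least $(1-\vartheta)\operatorname{vol}(B)$.*

*Proof* Apply Theorem 3.1 with $a=3/2$. By Proposition 2.1 every limit point is stationary, so $\mathcal L=K$. $\square$

A randomized method finds a set of positive volume by sampling, so against such methods we must keep far fewer cells. We will estimate the dimension of what remains by the energy criterion [14, Sect. 4.3]: if a compact set carries a nonzero finite measure $\mu$ with

$$I_s(\mu):=\iint\|x-x'\|^{-s}\,d\mu(x)\,d\mu(x')<\infty,$$

then its dimension is at least $s$.

From now on, the choices at Step 4 are random. The letters of $\omega$ are uniform, and each cell belongs to $S$ with probability

$$q_j=2^{-j}/N_j.$$

All these choices are independent of one another and of the seed.

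**Lemma 3.2** *The numbers $\delta_j$ and $r_j$ can be chosen so that $\dim K\ge n-3a$ on an event of probability at least $2/3$.*

*Proof* Put $d=n-3a>1$, and fix numbers $d_j\in(1,d)$ that increase to $d$. Let $A_j'\subseteq A_j$ be the set of $y\in B(0,1-2\delta_j)\setminus\{c\}$ such that the cell of $u(y)$ belongs to $S$. Let $\mu_0$ be the uniform probability measure on $B$, and define

$$\mu_j=q_j^{-1}\,\mu_{j-1}\big|_{\Theta_j(A_j')}.$$

The measure $\mu_j$ is carried by $K_j$, and its density is at most $(q_1\cdots q_j\operatorname{vol}(B))^{-1}$. Let $m_j$ be its mass. We choose $\delta_j$ so small that, for every history,

$$\mu_{j-1}\big(\Theta_j(B\setminus B(0,1-2\delta_j))\big)\le4^{-j-1}. \tag{11}$$

Condition on the history of stage $j$ and on its word $\omega$. Let $R$ be the set of pairs $(\Theta_j(y),\Theta_j(y'))$, with $y,y'\in B\setminus\{c\}$, such that $u(y)$ and $u(y')$ lie in the same cell. Define

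$$J_j(s)=q_j^{-1}\iint_R\|x-x'\|^{-s}\,d\mu_{j-1}(x)\,d\mu_{j-1}(x').$$

Both points of a pair belong to $\Theta_j(A'_j)$ with probability at most $q_j$ if the pair is in $R$, and at most $q_j^2$ otherwise. Using (11) and the independence of the cells, we obtain the conditional estimates

$$\mathbb E\,I_s(\mu_j)\le I_s(\mu_{j-1})+J_j(s),\qquad|\mathbb E\,m_j-m_{j-1}|\le4^{-j-1},\qquad\operatorname{Var}m_j\le J_j(0). \tag{12}$$

We now bound $J_j$. For fixed $y$, the points $y'\in B$ with direction in the same cell lie within $4r_j$ of the line through $c$ and $y$. For $1<s<n$, the integral of $\|y-y'\|^{-s}$ over this cylinder is at most

$$\int_{\|w\|\le8r_j}\|w\|^{-s}\,dw+C\,r_j^{n-1}\int_{4r_j}^\infty t^{-s}\,dt\le C'r_j^{n-s},$$

with constants depending only on $n$ and $s$. The map $\Theta_j$ is bi-Lipschitz on $B$, the density of $\mu_{j-1}$ is bounded, and $q_j^{-1}\le C_jr_j^{-3a}$. Hence

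$$J_j(d_j)\le C_j\,r_j^{\,d-d_j}.$$

Distances in $B$ are at most $2$, so $J_j(s)\le2^nJ_j(d_j)$ for $0\le s\le d_j$. We can therefore choose $r_j$ so small that

$$J_j(s)\le16^{-j-1}\quad\text{for }0\le s\le d_j. \tag{13}$$

By (12) and (13),

$$\mathbb E\sum_{j\ge1}|m_j-m_{j-1}|\le\sum_{j\ge1}2\cdot4^{-j-1}=\frac16.$$

By Markov's inequality, with probability at least $2/3$ we have $1/2\le m_j\le3/2$ for all $j$.

Fix $s\in(0,d)$. Each $\mathbb E\,I_s(\mu_j)$ is finite, because $\mu_j$ has bounded density and $s<n$. Since $d_j\ge s$ for large $j$, (12) and (13) give $\sup_j\mathbb E\,I_s(\mu_j)<\infty$. By Fatou's lemma, $\liminf_jI_s(\mu_j)<\infty$ almost surely.

On the intersection of these two events, some subsequence of $\{\mu_j\}$ has bounded energies and converges weakly to a measure $\mu$. This measure is carried by $K$ and has mass at least $1/2$. By lower semicontinuity, $I_s(\mu)<\infty$. Thus $\dim K\ge s$. Taking $s=d_1,d_2,\dots$ proves the lemma. $\square$

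**Theorem 3.2** *Let $0<a<(n-1)/3$. There is a random function $f\in\mathcal F$, all of whose stationary points are global minimizers, such that every method with exponent $a$ almost surely has all these points as limit points and satisfies*

$$\dim\mathcal L\ge n-3a. \tag{14}$$

*In particular, for every such method there is a fixed $f\in\mathcal F$ on which (14) holds almost surely.*

*Proof* Use the parameters of Lemma 3.2, and fix the seed and the history of stage $j$. Given $\omega_1,\dots,\omega_{i-1}$, the ball $B_i$ meets $Y_i$ with probability at most $2/M_j$. Given a word for which this never happens, the second condition in (9) fails only if $S$ contains one of at most $2N_j9^n$ specified cells. Hence stage $j$ fails to be concealed with probability at most

$$\frac{2N_j}{M_j}+2\cdot9^nN_jq_j=(1+2\cdot9^n)\,2^{-j}.$$

For each fixed $f$, (2) and (7) give $\mathbb P(T(\varepsilon_j)\ge N_j)\le C_f2^{-j}$. By the Borel–Cantelli lemma and Fubini's theorem, the hypotheses of Lemma 3.1 hold almost surely, and so $K\subseteq\mathcal L$ almost surely.

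Now condition the law of $f$ on the event of Lemma 3.2, which does not involve the method. Null events remain null, so $K\subseteq\mathcal L$ and (14) hold almost surely. Another application of Fubini's theorem gives the last assertion. $\square$

We end this section by noting that (2) was used only for the functions of Construction 2.1. By Lemma 2.2, these share a Lipschitz constant for the Hessian and coincide outside $2B$. Both theorems therefore remain true for methods that are given this information in advance.

## 4 A randomized restart that attains the bound

We now describe a method that scans random fractals in order to choose initial points for Algorithm MR.

Let $Q$ be a closed unit cube and let $\gamma\in(0,n)$. Divide $Q$ into $2^n$ closed cubes of side $1/2$, retain each one independently with probability $2^{-\gamma}$, and repeat the procedure in every retained cube. Let $E^l$ be the union of the retained cubes of side $2^{-l}$. Their expected number is $2^{(n-\gamma)l}$. The compact set $E=\bigcap_lE^l$ is the *percolation set* with data $(Q,\gamma)$. We need the following known fact.

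**Proposition 4.1** (Hawkes [10]; see [14, Theorem 9.5]) *If $X\subseteq Q$ is closed and $\dim X>\gamma$, then $E\cap X\ne\emptyset$ with positive probability.*

**Algorithm 4.1** Let $a\in[3/2,n/3)$ and $x^0\in\mathbb R^n$ be given, and let $p_1=x^0,p_2,\dots$ be a dense sequence in $\mathbb R^n$. Let $(Q_i,\gamma_i)$, $i\ge1$, list all pairs formed by a unit cube of the integer lattice and a rational number in $(n-3a,n)$, each pair infinitely often. Draw, independently, percolation sets $E_i$ with these data and a standard Gaussian vector $\xi\in\mathbb R^n$. Phase $j=1,2,\dots$ uses

$$\tau_j=2^{-j}/j,\qquad l_j=\lceil(j+2\log_2j)/3\rceil,$$

and consists of the following steps.

**Step 1:** Evaluate at $p_j$. Let $\bar p_j$ be a point of lowest value among $p_1,\dots,p_j$.

**Step 2:** For each $i\le j$ such that $E_i^{l_j}$ consists of at least one and at most $2^{aj}/j$ cubes, proceed as follows. Evaluate at the center of each such cube $U$, and form the second-order Taylor polynomial $t_U$ there. Compute a *candidate* $y_{ij}$ that minimizes

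$$t_U(y)+\tau_j\,\xi^Ty \tag{15}$$

over all these cubes $U$ and all $y\in U$. Evaluate at $y_{ij}$.

**Step 3:** Among the candidates with $f(y_{ij})\le f(\bar p_j)+1/j$, let $y_j$ be the one with the smallest $i$. If there is none, let $y_j=\bar p_j$.

**Step 4:** Run Algorithm MR from $y_j$ until it reaches a point $w_j$ that satisfies (3) with $\varepsilon=2^{-j}$.

After $k$ evaluations, the iterate $x^k$ is the last point $w_j$ computed, or $x^0$ if there is none.

Each phase uses only finitely many levels of finitely many percolation sets. We first show that the first-order and second-order guarantees hold for every outcome of the random choices. For $a=3/2$ they have the same order in $\varepsilon$ as those of Algorithm MR.

**Theorem 4.1** *Let $f\in\mathcal F$ and $3/2\le a<n/3$. There is $C'$, depending only on $a$ and on the constant of Proposition 2.1, such that for every $\varepsilon\in(0,1]$ all iterates $x^k$ of Algorithm 4.1 with*

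$$k\ge C'\,(1+f(x^0)-f^*)\,\varepsilon^{-a}$$

*satisfy (3). Moreover, every limit point is a global minimizer.*

*Proof* Steps 1 and 2 of phase $j$ use at most $1+2\cdot2^{aj}$ evaluations. Since $f(y_j)\le f(x^0)+1$, Proposition 2.1 shows that Step 4 performs at most

$$1+C\,(1+f(x^0)-f^*)\,2^{3j/2}$$

iterations, each with at most $C$ evaluations. We sum these bounds up to the first $j$ with $2^{-j}\le\varepsilon$ and use $a\ge3/2$. This proves the first assertion.

For the second, $f(w_j)\le f(y_j)\le f(\bar p_j)+1/j$, and $f(\bar p_j)\to f^*$ by density. Every phase is finite, so $\{x^k\}$ and $\{w_j\}$ have the same limit points. $\square$

The next lemma says that Step 4 hardly moves a point whose value exceeds the minimum by $o(\varepsilon)$.

**Lemma 4.1** *In the setting of Proposition 2.1, the first iterate $w$ that satisfies (3) obeys*

$$\|w-y^0\|\le(CD)^{1/3}+CD/\varepsilon.$$

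*Proof* The point $w$ is reached after $k\le1+CD\varepsilon^{-3/2}$ steps, and the cubes of their lengths add up to at most $CD$. By Hölder's inequality,

$$\|w-y^0\|\le k^{2/3}(CD)^{1/3}\le\big(1+(CD)^{2/3}\varepsilon^{-1}\big)(CD)^{1/3}.\qquad\square$$

We can now prove that a large set of minimizers is detected and that one of its points is then selected.

**Theorem 4.2** *Let $f\in\mathcal F$ and $3/2\le a<n/3$, and let $X^*$ be the set of global minimizers of $f$. If $\dim X^*>n-3a$, the iterates of Algorithm 4.1 almost surely converge. In all cases, $\dim\mathcal L\le n-3a$ almost surely.*

*Proof* By Theorem 4.1, $\mathcal L\subseteq X^*$. It is therefore enough to prove the first assertion. Assume that $\dim X^*>n-3a$. We first identify three events of probability one.

First, there are a lattice cube $Q$ and a rational $\gamma$ with $n-3a<\gamma<\dim(X^*\cap Q)$. The pair $(Q,\gamma)$ is used infinitely often. By Proposition 4.1 and independence, some $E_i$ almost surely meets $X^*$.

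Second, for each fixed $i$, the expected number of cubes of $E_i^{l_j}$ is at most $2^n(j^22^j)^{(n-\gamma_i)/3}$, and $(n-\gamma_i)/3<a$. By Markov's inequality and the Borel–Cantelli lemma, this number is almost surely at most $2^{aj}/j$ for all large $j$.

Third, let $X$ be a nonempty compact set. The concave function $\xi\mapsto\min_{x\in X}\xi^Tx$ is differentiable almost everywhere, and the minimizer is unique wherever it is differentiable. Since $\xi$ is independent of the sets $E_i$, almost surely $\xi^Tx$ has a unique minimizer on each nonempty set $E_i\cap X^*$.

Fix an outcome in these three events. Let $i$ be the smallest index with $E_i\cap X^*\ne\emptyset$, and let $x^*$ minimize $\xi^Tx$ on this set. The candidate $y_{ij}$ is computed for all large $j$. On each cube $U$ used in phase $j$,

$$|f-t_U|=O(2^{-3l_j})=O(\tau_j/j).$$

One of these cubes contains $x^*$, so the minimization of (15) gives

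$$f(y_{ij})+\tau_j\,\xi^Ty_{ij}\le f^*+\tau_j\,\xi^Tx^*+O(\tau_j/j).$$

Since $y_{ij}\in Q_i$ and $f(y_{ij})\ge f^*$, it follows that

$$f(y_{ij})-f^*=O(\tau_j)\qquad\text{and}\qquad\xi^Ty_{ij}\le\xi^Tx^*+O(1/j). \tag{16}$$

The closed sets $E_i^l$ decrease to $E_i$, so every limit point of $\{y_{ij}\}_j$ belongs to $E_i$. By (16), it also belongs to $X^*$ and minimizes $\xi^Tx$ on $E_i\cap X^*$. Therefore $y_{ij}\to x^*$. By (16) again, $y_{ij}$ passes the test of Step 3 for all large $j$.

Let $i'<i$. By compactness, some $E_{i'}^l$ is disjoint from $X^*$, and so $f-f^*$ is bounded below on it by a positive constant. Since $f(\bar p_j)+1/j\to f^*$, for large $j$ no candidate with index $i'$ passes the test. Thus $y_j=y_{ij}$ for all large $j$.

Finally, apply Lemma 4.1 with $D=O(\tau_j)$ and $\varepsilon=2^{-j}$. It gives $\|w_j-y_j\|=O(1/j)$, and hence $w_j\to x^*$. $\square$

The upper and lower bounds match.

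**Corollary 4.1** *Let $3/2\le a<(n-1)/3$. Consider the smallest $d$ for which some method with exponent $a$ satisfies $\dim\mathcal L\le d$ almost surely on every $f\in\mathcal F$. Then $d=n-3a$. If only deterministic methods are allowed, then $d=n$. In particular, for complexity $O(\varepsilon^{-3/2})$ and $n\ge6$, the two values are $n-9/2$ and $n$.*

*Proof* Combine Theorems 3.1, 3.2, 4.1 and 4.2. $\square$

## 5 Final remarks

In [13], complexity bounds are used to show that every limit point is stationary. For $n\ge6$, the first-order bound alone also forces the converse on suitable functions: every stationary point is a limit point, and these points form a large set. No deterministic change of the model, the norm or the acceptance test can even guarantee that this set has volume zero while keeping the bound. Randomization can, and it saves exactly $9/2$ dimensions.

The lower bounds used only that the answer to an evaluation is determined by $f$ near the evaluation point. The number $3$ entered only through the weight $r^3$ in Lemma 2.1. With the weight $r^m$ for an integer $m\ge2$, and $C^m$ norms in place of $C^3$ norms, the same proofs give functions with bounded derivatives of order $m$. For these, Theorems 3.1 and 3.2 hold with $3a$ replaced by $ma$, provided that $ma<n-1$.

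Our lower bounds make no claim when $3a\ge n-1$, which for $a=3/2$ means $n\le5$. They are asymptotic, and the tolerances $\varepsilon_j$ decrease very fast. Algorithm 4.1 is efficient only in the number of evaluations, since its Step 2 minimizes possibly indefinite quadratics over cubes. It would be interesting to know whether the dimension $n-9/2$ can be attained by a purely local randomization, for instance of the cubic coefficients of [13], or whether some form of global search is necessary.
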